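# Fitting Arbitrary Domains with Independent Discrete Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-domain representation learning explains observed variables by independent latent variables whose marginals change across domains while the generating mechanism stays fixed. For discrete variables, recent work gives conditions under which such an explanation is unique. We ask when it exists regardless of the data: how many independent latent bits are needed to fit *any* $K$ distributions of $N$ observed bits within total variation $\varepsilon$? As $N\to\infty$ and $\varepsilon\to0$ with $\ln(1/\varepsilon)\le(\ln N)^2$, the answer is

$$(1+o(1))\,\min\Big\{N+\log_2K,\ \ \frac{\ln(1/\varepsilon)}{\ln(\sqrt N/\varepsilon)}\,2^N\Big\},$$

uniformly in $K$. At a fixed small accuracy, one mechanism can serve all possible domains with $\Theta(2^N/\log N)$ latent bits, although exact fit requires $2^N-1$. The upper bound stores information in the ordering of the latent probabilities. The lower bound shows that no mechanism with $D$ latent bits produces more than $N^{(1/2+o(1))D}$ distinguishable domains.

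## 1 Introduction

Independent latent factors and an invariant mechanism are two standard assumptions of representation learning. With enough variation across domains, they make nonlinear *Independent Component Analysis* identifiable (Khemakhem et al., 2020). The paper *Learning Discrete Latent Models from Discrete Observations* (Anonymous) studies them for $N$ observed bits, $D$ latent bits and $K$ domains. It leaves the dependence of each observed bit on the latent bits unrestricted, and in applications it selects $D$ by likelihood.

Such flexibility raises a question that comes before identification. Suppose that the symptom records of many hospitals are explained by a few independent conditions with hospital-specific prevalences. The fit is evidence for the model only if other records would have failed to fit. **At what latent dimension do independence and invariance stop restricting the data?**

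Related questions have been studied in other models. Montúfar et al. (2015) bound the number of hidden units that a conditional restricted Boltzmann machine needs to fit arbitrary conditional distributions. Their mechanism is log-linear, and their lower bound counts its parameters. Work on simulating dice by coins concerns a prescribed die or a prescribed function of an unknown bias (Feldman et al., 1993; Mossel & Peres, 2005).

The closest quantitative results come from deterministic identification. Colomer et al. (2024; 2026) show that there are $D^{(1/2+o(1))D}$ pairwise distinguishable product distributions on $D$ bits. A mechanism cannot increase distances, so fitting all domains at fixed accuracy requires $D=\Omega(2^N/N)$. Stick-breaking shows that $D=2^N-1$ suffices. We know of no earlier result that narrows this range.

In this paper, we show that the correct order is $2^N/\log N$, and we find the leading constant as $\varepsilon\to0$. We first treat exact fit. We then construct a mechanism in which each latent bit carries $\frac12\ln N$ more nats than an ordinary real parameter at the same accuracy. Finally, we prove that no mechanism does better. This last step replaces $\ln D$ by $\ln N$ in the bound inherited from product distributions, even when $D$ is exponential in $N$.

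## 2 Problem Statement

Write $n=2^N$, $L=\ln N$ and $[d]=\{1,\dots,d\}$. We identify binary vectors with sets, and put $p^S=\prod_{j\in S}p_j$. Total variation distance is $\mathrm{TV}(P,Q)=\frac12\|P-Q\|_1$.

**Model setting**

- The observed variables are $\mathbf X\in\{0,1\}^N$, and the latent variables are $\mathbf Z\in\{0,1\}^D$.
- In a domain $\mathbf u$, the latent marginals are $\gamma_j=P(Z_j=1\mid\mathbf u)\in[0,1]$.
- A *kernel* is any conditional distribution $W(x\mid z)$.

**Assumption 1.** *The latent variables are independent in each domain. The kernel $W=P(\mathbf X\mid\mathbf Z)$ is common to all domains and factors as $\prod_iP(X_i\mid\mathbf Z)$.*

We call such a kernel a *mechanism*. Every deterministic map $\mathbf X=f(\mathbf Z)$ is one. The observed distribution in a domain is

$$P_\gamma(x)=\sum_zW(x\mid z)\prod_{j=1}^D\gamma_j^{z_j}(1-\gamma_j)^{1-z_j}.$$

This is Equation 4 of Anonymous. We do not impose that paper's rank condition, whose purpose is identification.

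**Definition 1** (Universality). *A mechanism **$\varepsilon$-fits** a distribution $q$ if $\mathrm{TV}(q,P_\gamma)\le\varepsilon$ for some $\gamma$. It is **$\varepsilon$-universal** if it $\varepsilon$-fits every $q$ on $\{0,1\}^N$.*

We study two quantities.

- $D^*(N,\varepsilon)$ is the least $D$ for which an $\varepsilon$-universal mechanism exists.
- $D^*(N,K,\varepsilon)$ is the least $D$ for which any $K$ distributions are $\varepsilon$-fitted by a common mechanism, which may depend on them.

Clearly $D^*(N,K,\varepsilon)\le D^*(N,\varepsilon)$.

## 3 Universality with Exact Fit

We begin with a baseline obtained by standard arguments. Its second part uses the topological method for continuous widths (DeVore et al., 1989).

**Theorem 1.** *We have $D^*(N,0)=2^N-1$. Moreover, if $\mathrm{TV}(q,P_{\gamma(q)})\le\varepsilon$ for all $q$ and $\gamma(\cdot)$ is continuous, then $D\ge(1-2\varepsilon)2^N-1$.*

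*Proof.* Number the outcomes $1,\dots,n$. With $D=n-1$, output the first $j$ with $Z_j=1$, or $n$ if there is none. The choice $\gamma_j=q_j/\sum_{i\ge j}q_i$, with $0/0=0$, produces $q$. This is *stick-breaking*. A polynomial image of a cube of smaller dimension cannot fill the simplex.

For the second claim, assume $D\le n-2$. Extend $v\mapsto\gamma((1+v)/n)$ from $\{v\in[-1,1]^n:\sum_x v_x=0\}$ to a continuous map $g$ on the cube. The $(D+1)$-skeleton of the cube is $D$-connected. By the Borsuk–Ulam theorem, every odd continuous map from it to $\mathbb R^{D+1}$ has a zero. Let $v$ be a zero of $(\sum_xv_x,\ g(v)-g(-v))$. The distributions $(1\pm v)/n$ receive the same $\gamma$, so $2\varepsilon\ge\|v\|_1/n\ge(n-D-1)/n$. $\square$

## 4 Universality with Approximate Fit

Any large saving must therefore use latent marginals that depend discontinuously on the target. Yarotsky (2018) found an analogous distinction for the weights of ReLU networks.

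**Assumption 2.** *$N$ exceeds a sufficiently large absolute constant, and $e^{-L^2}\le\varepsilon\le1/100$.*

This assumption holds from here on. All $o(1)$ terms refer to $N\to\infty$ and are uniform in $\varepsilon$ and $K$. Proofs are in Appendix A.2.

### 4.1 Sufficient Latent Dimension

The first lemma says that a fixed rejection rule turns product distributions into arbitrary distributions along an arbitrary chain. The chain is selected by the ordering of the latent probabilities.

**Lemma 1.** *Let $r\ge2$, $0<\delta<1$ and $\Gamma=4(r+1)^2/\delta^3$. Accept a set $S\subseteq[r]$ with probability*

$$a(S)=\Gamma^{\binom{|S|+1}2-\binom{r+1}2}.$$

*For every maximal chain $S_0\subset\dots\subset S_r$ and probability vector $(\alpha_0,\dots,\alpha_r)$, there is a product distribution on subsets of $[r]$ such that:*

1. *Acceptance has probability at least $\Gamma^{-r^2}$.*
2. *Given acceptance, the law of the set is within $2\delta$ in total variation of the law that puts mass $\alpha_l$ on $S_l$.*

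There are $r!$ chains, which gives about $\ln r$ nats per latent bit. One sample reveals only one member of the chain, so the information must be readable from that member alone. For this we borrow the random labelling idea of write-once memory codes (Rivest & Shamir, 1982).

**Lemma 2.** *Let $b\le r_0\le r$ and $1\le M\le\binom{r_0}b/(2r)$ be integers. The subsets of $[r]$ can be labelled by $[M]$ so that every $S$ with $|S|\le r-r_0$ has a superset of size $|S|+b$ with each label.*

Rejection is affordable because the mechanism can choose among nearly $2^N$ blocks of latent bits. The cost $\Gamma^{r^2}$ allows $r$ close to $\sqrt N$, which is the source of the term $\frac12\ln N$.

**Theorem 2.** *There is a deterministic $\varepsilon$-universal mechanism with*

$$D\le(1+o(1))\,\frac{\ln(5/\varepsilon)}{\ln(\sqrt N/\varepsilon)}\,2^N.$$

The proof attains error $0.9\varepsilon$. By a small perturbation, the same $D$ suffices if all latent and conditional probabilities must lie in $(0,1)$.

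### 4.2 Necessary Latent Dimension

**Theorem 3.** *Let $D\le2^N$. For every kernel $W$, the family $\{P_\gamma:\gamma\in[0,1]^D\}$ is covered by at most*

$$\big(4L^3\sqrt N/\varepsilon\big)^D$$

*total variation balls of radius $4\varepsilon$.*

The proof separates latent bits of moderate bias from those of extreme bias. The moderate ones can be rounded to a grid whose spacing does not depend on $D$.

**Lemma 3.** *Let $\gamma\in(0,1)^D$, $J\subseteq[D]$ and $0<h\le1$. For every kernel, the log-odds of the $\gamma_j$ with $j\in J$ can each be rounded up or down to a multiple of $h$ so that $P_\gamma$ moves by at most $h\sqrt N$ in total variation.*

Rounding alone gives the right order but the wrong constant, since the relevant log-odds range over an interval of length of order $N$. Extreme bits cannot be ignored, because Lemma 1 uses them. We show that on these bits every kernel is approximated by a member of a fixed list of low-degree polynomial maps with nonnegative coefficients.

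**Lemma 4.** *Let $d\le2^N$, and let $W$ be a strictly positive kernel on $d$ latent bits. Let $\rho_j=e^{-T_j}$ with $T_j\ge L^3$, and put $T(S)=\sum_{j\in S}T_j$. There are numbers $c_A(x,S)\ge0$, for $A,S\subseteq[d]$, with the following property. For every $p\in[0,1]^d$, some $A$ satisfies*

$$\sum_x\Big|P_{\rho p}(x)-\sum_{S:\,T(S)\le4N}c_A(x,S)\,p^S\Big|\le\varepsilon,$$

*where $\rho p$ is the coordinatewise product.*

Nonnegative coefficients make each polynomial convex in $\ln p$. This convexity gives the square root in the next bound.

**Lemma 5.** *Let $Q_s(\omega)=c(\omega)e^{-\langle a(\omega),s\rangle}$ on a finite set, where $c(\omega)\ge0$, $a(\omega)\in[0,\infty)^d$ and $\|a(\omega)\|_1\le4N$. The set $\{s\in[0,1]^d:\|Q_s\|_1\le2\}$ splits into at most $(30\sqrt N/\varepsilon)^d$ classes, within each of which $\|Q_s-Q_{s'}\|_1\le\varepsilon$.*

### 4.3 With Any Number of Domains

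We now state the main result.

**Theorem 4.** *Under Assumptions 1 and 2, put*

$$D_-=\frac{\ln(1/(24\varepsilon))}{\ln(\sqrt N/\varepsilon)}\,2^N,\qquad D_+=\frac{\ln(5/\varepsilon)}{\ln(\sqrt N/\varepsilon)}\,2^N.$$

*For every $K\ge1$,*

$$(1-o(1))\min\{N+\log_2K,\ D_-\}\ \le\ D^*(N,K,\varepsilon)\ \le\ (1+o(1))\min\{N+\log_2K,\ D_+\}.$$

*Also $(1-o(1))D_-\le D^*(N,\varepsilon)\le(1+o(1))D_+$.*

As $\varepsilon\to0$, however slowly, $D_+/D_-\to1$. This gives the formula in the abstract. The proof shows that the lower bound holds for typical targets, drawn uniformly from the simplex.

## 5 Discussion

A mechanism that serves all domains needs the following number of latent bits.

1. Exact fit: $2^N-1$.
2. Error $\varepsilon$, with continuously chosen marginals: at least $(1-2\varepsilon)2^N-1$.
3. Error $N^{-a}$, for fixed $a>0$: $\big(\frac{2a}{2a+1}+o(1)\big)2^N$.
4. Error $\varepsilon\to0$ with $\varepsilon=N^{-o(1)}$: $(2+o(1))\ln(1/\varepsilon)\,2^N/\ln N$.
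5. Fixed error $\varepsilon\le1/100$: $\Theta(2^N/\log N)$.

When the mechanism is chosen after seeing $K$ domains, the threshold is about $N+\log_2K$ until it reaches the value in items 3–5. This happens only for $K$ doubly exponential in $N$. Above the threshold, an $\varepsilon$-fit is no evidence for independence or invariance.

The results of Section 4 are asymptotic, and we draw no numerical conclusions for small $N$. For fixed $\varepsilon$ we have not determined the leading constant in item 5. Theorem 4 places it between $2\ln(1/(24\varepsilon))$ and $2\ln(5/\varepsilon)$, with natural logarithms.

# A Appendix

## A.1 Background Knowledge

Several ingredients have known origins.

- Lemma 1 rests on the classical triangulation of the cube by chains.
- Lemma 3 uses the information contraction of nearly uninformative channels (Duchi et al., 2013). It is a finite-difference counterpart of the Fisher information bounds for $N$-bit messages of Barnes et al. (2020).
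- Lemma 4 is inspired by density-restoring partitions (Göös et al., 2017) and spread approximations (Kupavskii & Zakharov, 2024). Lee (2015) gives a related nonnegative low-degree approximation for a single density. We need a decomposition that is stable under deleting a coordinate. We obtain it from log-optimal weights (Cover, 1984) and regularization (Bousquet & Elisseeff, 2002).
- Lemma 5 uses Minty's (1962) parametrization of monotone maps, in the manner of Dudley's (1974) approximation of convex bodies.

Write $\mathrm{kl}(a,b)$ for the relative entropy between Bernoulli laws. From $\mathrm{kl}(a,b)=\int_b^a\frac{a-t}{t(1-t)}\,dt$ we get

$$(a-b)^2\le\tfrac12\,\mathrm{kl}(a,b),\qquad(a-b)^2\le2\max(a,b)\,\mathrm{kl}(a,b).\tag{1}$$

If a random set $A$ contains each $i$ independently, the Efron–Stein inequality gives

$$\operatorname{Var}f(A)\le\mathbb E\sum_{i\in A}\big(f(A)-f(A-i)\big)^2.\tag{2}$$

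Here $A-i$ means $A\setminus\{i\}$, and $A+i$ means $A\cup\{i\}$.

## A.2 Proofs

### A.2.1 Proof of Lemma 1

Relabel so that $S_l=[l]$. Replace $\alpha_l$ by $(1-\delta)\alpha_l+\delta/(r+1)$, at a cost of $\delta$ in total variation. All ratios $\alpha_l/\alpha_{l'}$ are now at most $R=(r+1)/\delta$, and $R^2/\Gamma=\delta/4$.

Give bit $j$ the odds $\lambda_j=\Gamma^{-j}\alpha_j/\alpha_{j-1}$. The probability of drawing and accepting $S$ is proportional to $a(S)\lambda^S$. On the chain,

$$a([l])\,\lambda^{[l]}=\Gamma^{-\binom{r+1}2}\alpha_l/\alpha_0,$$

so the chain has the required relative weights.

Any other set of size $l$ is $S=\{1+e_1,\dots,l+e_l\}$, where $0\le e_1\le\dots\le e_l$ and $t=\sum_je_j\ge1$. For $i\ge1$ we have $\lambda_{j+i}/\lambda_j\le R^2\Gamma^{-i}\le(\delta/4)^i$. Hence $\lambda^S\le(\delta/4)^t\lambda^{[l]}$. The sets with a given $t$ correspond to distinct partitions of $t$, so there are at most $2^t$ of them. The off-chain mass at each level is therefore at most $\sum_{t\ge1}(\delta/2)^t\le\delta$ times the on-chain mass. This proves item 2.

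The empty set is drawn with probability at least $1-\sum_j\lambda_j\ge1-R/(\Gamma-1)\ge\frac12$. Acceptance thus has probability at least $\frac12\Gamma^{-\binom{r+1}2}\ge\Gamma^{-r^2}$. $\square$

### A.2.2 Proof of Lemma 2

Label all sets independently and uniformly. For a given $S$ and a given label, the probability that no suitable superset has that label is at most $\exp(-\binom{r_0}b/M)\le e^{-2r}$. There are at most $2^rM\le4^r$ such pairs, and $4^re^{-2r}<1$. $\square$

### A.2.3 Proof of Theorem 2

**Parameters.** Put

$$\delta=\frac\varepsilon{10},\quad r=\Big\lfloor\frac{\sqrt N}{L^2}\Big\rfloor,\quad r_0=\Big\lceil\frac rL\Big\rceil,\quad b=\lceil L\rceil,\quad g=\Big\lfloor\frac{r-r_0}b\Big\rfloor,\quad M=\Big\lfloor\frac1{2r}\binom{r_0}b\Big\rfloor.$$

Then $gb=(1-o(1))r$. The bounds $(r_0/b)^b\le\binom{r_0}b\le r_0^b$ give $\ln M=(\frac12+o(1))bL$. For $\Gamma$ as in Lemma 1 we have $\ln\Gamma=O(L^2)$, so $\Gamma^{r^2}=2^{o(N)}$.

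Let $m=1+\lfloor\ln M/\ln(5/\varepsilon)\rfloor$. By the usual volume argument, the simplex on $m$ points has an $(\varepsilon/2)$-net in total variation of size at most $(1+4/\varepsilon)^{m-1}\le M$. List it as $\tau_1,\dots,\tau_M$, with repetitions allowed.

**One block.** A block consists of $n_0=g(b-1+m)$ outcomes, divided among levels $l=1,\dots,gb$. Level $l$ owns $m$ outcomes if $b$ divides $l$, and one outcome otherwise.

The block has $r$ latent bits. They form a set $S$, which is accepted as in Lemma 1. On acceptance the block proposes an outcome owned by level $|S|$. If that level owns $m$ outcomes, the proposal is drawn from $\tau_y$, where $y$ is the label of $S$ from Lemma 2. If $|S|\notin[gb]$, the block proposes a fixed outcome.

Take any target distribution on the block. Let $\alpha_l$ be its mass on level $l$. For each $i\in[g]$, choose $y_i$ so that $\tau_{y_i}$ is within $\varepsilon/2$ of the conditional target on level $ib$ (arbitrarily if $\alpha_{ib}=0$). Repeated use of Lemma 2 gives a maximal chain in which $S_{ib}$ has label $y_i$. By Lemma 1, suitable marginals make the proposal, given acceptance, lie within $\varepsilon/2+2\delta$ of the target.

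**Combining blocks.** Divide the $n$ outcomes into $\lceil n/n_0\rceil$ blocks. Pad the last block with dummy outcomes of target mass zero, which are reported as a fixed real outcome. Give each block one further latent bit, its *gate*. A block *fires* if its gate is $1$ and its set is accepted. The output is the proposal of the first block that fires.

If no block fires, the output comes from a *reserve*. Let $\theta=\delta\Gamma^{-r^2}$ and $s=\lceil n_0/\theta\rceil$. The reserve has $s$ addresses of $N$ latent bits each, and $s-1$ stick-breaking bits that select an address. By setting the marginals of the address bits to $0$ or $1$, it produces any distribution with at most $s$ atoms exactly.

Fix a target $q$. Call a block $B$ *light* if $q(B)\le\theta$, and *heavy* otherwise. Close the gates of the heavy blocks. In each light block of positive mass, choose the marginals for the target $q(\cdot\mid B)$. Set the gate of each light block so that it fires with probability

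$$\frac{(1-\delta)q(B)}{1-(1-\delta)\sum_{\text{light }B'<B}q(B')}\le\frac\theta\delta=\Gamma^{-r^2}.$$

Item 1 of Lemma 1 makes this possible. The products telescope, so $B$ is the first to fire with probability exactly $(1-\delta)q(B)$.

The union $H$ of the heavy blocks has at most $s$ outcomes. Let the reserve produce $q(\cdot\mid H)$, or anything if $H$ is empty. It is used with probability $\delta+(1-\delta)q(H)$. The output is therefore within $\varepsilon/2+3\delta$ of $q$.

So far we have defined a kernel that does not depend on $q$. Round each of its rows to a distribution with probabilities in $2^{-t}\mathbb Z$, where $t=N+\lceil\log_2(1/\delta)\rceil$. This costs at most $\delta$. With $t$ more fair latent bits, the rounded kernel becomes a deterministic map. The total error is at most $\varepsilon/2+4\delta=0.9\varepsilon$.

**Counting.** Since $n_0\le N$, the reserve and the fair bits number $2^{o(N)}$. Hence $D=(r+1)n/n_0+2^{o(N)}$. Finally,

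$$\frac{n_0}{r+1}\ge(1-o(1))\Big(1-\frac1b+\frac{\ln M}{b\ln(5/\varepsilon)}\Big)\ge(1-o(1))\,\frac{\ln(\sqrt N/\varepsilon)}{\ln(5/\varepsilon)}.$$

The claimed bound is at least $n/L$, so it absorbs the term $2^{o(N)}$. $\square$

### A.2.4 Proof of Lemma 3

Remove from $J$ the coordinates already on the grid. For $j\in J$, let $U_j$ take the two grid probabilities adjacent to $\gamma_j$, independently, with $\mathbb EU_j=\gamma_j$. Put $U_j=\gamma_j$ outside $J$. Draw $\mathbf Z$ from the product distribution with marginals $U$, and then $\mathbf X$ from $W$. Unconditionally, $\mathbf Z$ is a product with marginals $\gamma$. Therefore

$$I(U;\mathbf X)=\mathbb E\,\mathrm{KL}(P_U\|P_\gamma).$$

Fix $j\in J$. Let $R_0,R_1$ be the laws of $U_j$ given $Z_j=0,1$, and put $R_a=(1-a)R_0+aR_1$. The ratio $R_1(u)/R_0(u)$ is the odds of $u$ divided by the odds of $\gamma_j$, so it lies in $[e^{-h},e^h]$. Thus $|R_1-R_0|\le(e^h-1)R_{\gamma_j}$ pointwise. By (1),

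$$\mathrm{KL}(R_a\|R_{\gamma_j})\le\chi^2(R_a\|R_{\gamma_j})\le(e^h-1)^2(a-\gamma_j)^2\le2h^2\,\mathrm{kl}(a,\gamma_j).$$

It follows that $I(U_j;V)\le2h^2I(Z_j;V)$ for every Markov chain $V\to Z_j\to U_j$.

Given $\mathbf Z$, the variables $U_1,\dots,U_D,\mathbf X$ are independent, and the law of $U_j$ depends only on $Z_j$. The chain rule and data processing give

$$I(U;\mathbf X)=\sum_jI(U_j;\mathbf X,U_{<j})\le2h^2\sum_jI(Z_j;\mathbf X,Z_{<j})=2h^2I(\mathbf Z;\mathbf X)\le2h^2N.$$

Some value of $U$ has $\mathrm{KL}(P_U\|P_\gamma)\le2h^2N$. Pinsker's inequality finishes the proof. $\square$

### A.2.5 Proof of Lemma 4

We draw the latent set in two stages. First $A$ contains each $j$ independently with probability $p_j$. Then $z\subseteq A$ keeps each $j\in A$ independently with probability $\rho_j$. Let $\pi_A$ be the law of $z$ given $A$, and put

$$\nu_A(x,z)=\pi_A(z)W(x\mid z),\qquad F_A(x)=\sum_{z\subseteq A}\nu_A(x,z).$$

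Then $P_{\rho p}(x)=\mathbb EF_A(x)$. Steps 1–4 do not involve $p$.

**Step 1: a decomposition of $F_A$.** Let $\eta=N^{-3}$ and $\kappa_j=e^{T_j/2}$. For nonnegative weights $w=(w(S))_{S\subseteq A}$, put

$$G_w(z)=e^{-N}+\sum_{S\subseteq z}\kappa^Sw(S).$$

For each $A$ and $x$, let $w=w_A(x,\cdot)$ maximize the strictly concave function

$$\sum_{z\subseteq A}\nu_A(x,z)\ln G_w(z)-\frac1{1+\eta}\sum_{S\subseteq A}w(S)^{1+\eta}.$$

A maximizer exists because the function tends to $-\infty$ at infinity. It is strictly positive, because the derivative in $w(S)$ is positive at $w(S)=0$. Hence

$$\kappa^S\sum_{z:\,S\subseteq z\subseteq A}\frac{\nu_A(x,z)}{G_w(z)}=w(S)^\eta\qquad(S\subseteq A).\tag{3}$$

Define $m_A(x,S)=w_A(x,S)^{1+\eta}$. Multiplying (3) by $w(S)$ and summing over $S$ gives

$$\sum_Sm_A(x,S)=F_A(x)-e^{-N}w(\emptyset)^\eta.$$

Since $\sum_xF_A(x)=1$, we obtain in turn

$$\sum_{x,S}m_A(x,S)\le1,\qquad w_A(x,S)\le1,\qquad0\le F_A(x)-\sum_Sm_A(x,S)\le e^{-N}.\tag{4}$$

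**Step 2: large sets are negligible.** In (3), use $G_w\ge e^{-N}$ and $W\le1$. This gives $w(S)^\eta\le e^N\kappa^S\rho^S=e^{N-T(S)/2}$. If $T(S)>4N$, the right side is at most $e^{-T(S)/4}\le e^{-|S|}$, so $w(S)\le e^{-N^3|S|}$. Therefore

$$\sum_x\sum_{T(S)>4N}w_A(x,S)^{1-\eta}\le2^N\big[(1+e^{-N^3/2})^d-1\big]\le e^{-N}.\tag{5}$$

The remaining sets have $|S|\le N$, so there are at most $2^N(d+1)^N\le e^{N^2}$ remaining pairs $(x,S)$. We have $w^{1-\eta}=m^{(1-\eta)/(1+\eta)}$. By Hölder's inequality and (4), the sum of $w^{1-\eta}$ over these pairs is at most $e^{2\eta N^2}=e^{2/N}$. Together with (5), this gives

$$\sum_{x,S}w_A(x,S)^{1-\eta}\le2.\tag{6}$$

**Step 3: coordinates outside $S$ have small influence.** Fix $A$, $x$ and $S\subseteq A$. By (3),

$$\lambda(z)=\frac{\kappa^S\nu_A(x,z)}{G_w(z)\,w(S)^\eta},\qquad S\subseteq z\subseteq A,$$

is a probability distribution. For $i\in A\setminus S$, put

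$$a_i=\lambda(\{z:i\in z\}),\qquad\delta_i=\delta_i(x,S)=\frac{\rho_i-a_i}{1-\rho_i}.$$

Equation (3) for $S+i$ gives $a_i=\kappa_i^{-1}w(S+i)^\eta/w(S)^\eta$. Since $w\le1$,

$$\max(a_i,\rho_i)\le e^{-L^3/2}w(S)^{-\eta}.$$

The density of $\lambda$ with respect to the product measure $\pi_A(\cdot\mid z\supseteq S)$ is

$$\frac{\kappa^S\rho^SW(x\mid z)}{G_w(z)\,w(S)^\eta}\le e^Nw(S)^{-\eta}.$$

Relative entropy to a product measure dominates the sum of the marginal relative entropies. Hence

$$\sum_{i\in A\setminus S}\mathrm{kl}(a_i,\rho_i)\le N+\ln w(S)^{-\eta}\le Nw(S)^{-\eta}.$$

Now $\delta_i^2\le2(a_i-\rho_i)^2$, so (1) gives $\sum_i\delta_i^2\le4Ne^{-L^3/2}w(S)^{-2\eta}$. By (6),

$$\sum_{x,S}m_A(x,S)\sum_{i\in A\setminus S}\delta_i(x,S)^2\le8Ne^{-L^3/2}.\tag{7}$$

**Step 4: stability under deletion.** Fix $A$, $x$ and $i\in A$. In this step $S$ ranges over subsets of $A-i$. Let $w$ be the restriction of $w_A(x,\cdot)$ to these sets, and let $w'=w_{A-i}(x,\cdot)$. Consider the concave function

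$$\Psi(v)=\sum_{z\subseteq A-i}\nu_{A-i}(x,z)\ln G_v(z).$$

For $z\subseteq A-i$ we have $\nu_{A-i}(x,z)=\nu_A(x,z)/(1-\rho_i)$, and restricting $w$ does not change $G_w(z)$. So (3) gives

$$\partial_S\Psi(w')=w'(S)^\eta,\qquad\partial_S\Psi(w)=w(S)^\eta\,\frac{1-a_i}{1-\rho_i}=w(S)^\eta(1+\delta_i).$$

Concavity implies $\langle w'-w,\nabla\Psi(w')-\nabla\Psi(w)\rangle\le0$. Put $y_S=w'(S)/w(S)$ and $\phi(y)=(y-1)(y^\eta-1)$. The inequality reads

$$\sum_Sm_A(x,S)\,\phi(y_S)\le\sum_Sm_A(x,S)\,(y_S-1)\,\delta_i(x,S).\tag{8}$$

We need two scalar inequalities, valid for $y>0$ and any real $\delta\le\eta/4$:

$$(y-1)\delta\le\tfrac12\phi(y)+\delta^2/\eta,\qquad\big(y^{(1+\eta)/2}-1\big)^2\le\phi(y)/\eta.\tag{9}$$

For the first, note that $\phi(y)\ge\eta(y-1)^2/\max(1,y)$. If $y\le2$, use $(y-1)\delta\le\frac\eta4(y-1)^2+\delta^2/\eta$. If $y>2$, use $\phi(y)\ge\frac\eta2(y-1)$. The second inequality follows from Cauchy–Schwarz applied to $\int_1^yt^{(\eta-1)/2}\,dt$.

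Here $\delta_i\le2e^{-L^3}\le\eta/4$. By (8) and (9),

$$\sum_S\Big(\sqrt{m_A(x,S)}-\sqrt{m_{A-i}(x,S)}\Big)^2\le\frac1\eta\sum_Sm_A(x,S)\,\phi(y_S)\le\frac2{\eta^2}\sum_Sm_A(x,S)\,\delta_i(x,S)^2.$$

Sum over $x$ and $i$, and apply (7). For every $A$,

$$\sum_x\sum_{S\subseteq A}\ \sum_{i\in A\setminus S}\Big(\sqrt{m_A(x,S)}-\sqrt{m_{A-i}(x,S)}\Big)^2\le\sigma:=16N^7e^{-L^3/2}.\tag{10}$$

**Step 5: one sample of $A$ supplies the coefficients.** For all $A,S\subseteq[d]$, define $c_A(x,S)=m_{A\cup S}(x,S)$. Now fix $p$ and let $A$ be random as above. For any function $\psi$,

$$p^S\,\mathbb E\,\psi(A\cup S)=\mathbb E\big[\mathbf 1_{S\subseteq A}\,\psi(A)\big].\tag{11}$$

Put $\bar c=\mathbb Ec_A$. By (4), (5) and (11), we have $\sum_{x,S}p^S\bar c(x,S)\le1$ and

$$\sum_x\Big|P_{\rho p}(x)-\sum_{T(S)\le4N}\bar c(x,S)\,p^S\Big|\le(2^N+1)e^{-N}.\tag{12}$$

By (2), (10) and (11),

$$\sum_{x,S}p^S\operatorname{Var}\sqrt{c_A(x,S)}\le\sigma.$$

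Let $c$ be a nonnegative random variable and $c'$ an independent copy. Factoring $c-c'=(\sqrt c-\sqrt{c'})(\sqrt c+\sqrt{c'})$ gives

$$\mathbb E|c-\mathbb Ec|\le\mathbb E|c-c'|\le(2\operatorname{Var}\sqrt c\,)^{1/2}(4\,\mathbb Ec)^{1/2}.$$

By Cauchy–Schwarz over $(x,S)$,

$$\mathbb E\sum_{x,S}p^S\,|c_A(x,S)-\bar c(x,S)|\le\sqrt{8\sigma}.$$

Some $A$ does at least as well as this average. For that $A$, (12) bounds the total error by $\sqrt{8\sigma}+(2^N+1)e^{-N}\le e^{-L^2}\le\varepsilon$. $\square$

### A.2.6 Proof of Lemma 5

The case $d=0$ is trivial. Otherwise put $h=\varepsilon/\sqrt N$ and

$$\mu(s)=\sum_\omega Q_s(\omega)\,a(\omega),\qquad v(s)=\frac dN\,\mu(s)+\mathbf 1-s.$$

The vector $v(s)$ is nonnegative, and $\|v(s)\|_1\le9d$. Classify $s$ by the integer vector $\lfloor v(s)/h\rfloor$. The number of classes is at most

$$\binom{\lfloor9d/h\rfloor+d}d\le\big(e(9/h+1)\big)^d\le(30/h)^d.$$

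Let $s,s'$ lie in one class, and omit the $\omega$ with $c(\omega)=0$. Using $4\langle y,y'\rangle\le\|y+y'\|_2^2$,

$$\sum_\omega(Q_s-Q_{s'})\ln\frac{Q_s}{Q_{s'}}=\langle\mu(s)-\mu(s'),\,s'-s\rangle\le\frac N{4d}\|v(s)-v(s')\|_2^2\le\frac{\varepsilon^2}4.$$

For positive numbers, $(y-y')\ln(y/y')\ge2(y-y')^2/(y+y')$. By Cauchy–Schwarz,

$$\|Q_s-Q_{s'}\|_1^2\le\|Q_s+Q_{s'}\|_1\sum_\omega\frac{(Q_s-Q_{s'})^2}{Q_s+Q_{s'}}\le4\cdot\frac{\varepsilon^2}8\le\varepsilon^2.\qquad\square$$

### A.2.7 Proof of Theorem 3

Mix $W$ with the uniform distribution with weight $e^{-N}$, and move each $\gamma_j$ into $[e^{-N},1-e^{-N}]$. This changes $P_\gamma$ by at most $(D+1)e^{-N}\le\varepsilon$ in total variation. Put $h=\varepsilon/\sqrt N$. We assign to $\gamma$ a record in four parts.

1. Call $j$ *moderate* if its log-odds lie in $[-L^3,L^3]$, and *extreme* otherwise. Round the moderate coordinates by Lemma 3, at a cost of $\varepsilon$. Record which coordinates are moderate and their rounded values. Each has at most $3L^3/h$ possible values.

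2. For an extreme $j$, the rarer value of $Z_j$ has probability $e^{-t_j}$ with $L^3\le t_j\le N$. Record which value is rarer. Also record the number $T_j\in\{L^3,2L^3,4L^3,\dots\}$ with $T_j\le t_j<2T_j$. This is at most $4L$ choices per extreme coordinate.

3. Average $W$ over the moderate coordinates, and rename each rarer value as $1$. The result is a positive kernel on the $d$ extreme bits, determined by the record so far. Their marginals are $\rho_jp_j$, where $\rho_j=e^{-T_j}$, $p_j=e^{-T_js_j}$ and $s_j\in[0,1]$. Record a set $A$ given by Lemma 4. This is $2^d$ choices.

4. For $\omega=(x,S)$ with $T(S)\le4N$, put $Q_s(\omega)=c_A(x,S)\,p^S$. This has the form in Lemma 5, with $a(\omega)_j=T_j\mathbf 1_{j\in S}$. At our $s$ its mass is at most $1+\varepsilon$. Record the class of $s$. This is at most $(30/h)^d$ choices.

Summing over the choice of extreme coordinates, the number of records is at most

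$$\big(3L^3/h+240L/h\big)^D\le(4L^3/h)^D.$$

By Lemmas 4 and 5, two rounded parameter vectors with the same record give observed distributions at $\ell_1$ distance at most $3\varepsilon$. Choose one such distribution for each record as a centre. Every original $P_\gamma$ is within $\varepsilon+\varepsilon+\frac32\varepsilon<4\varepsilon$ of a centre in total variation. $\square$

### A.2.8 Proof of Theorem 4

**Upper bound.** Theorem 2 gives the term $D_+$. For the other term, let $\lceil\log_2K\rceil$ latent bits with marginals in $\{0,1\}$ name the domain. A deterministic map can then sample that domain's target within $\varepsilon$ from $N+\lceil\log_2(1/\varepsilon)\rceil$ fair bits. The total is $N+\log_2K+O(L^2)$.

**Lower bound.** Fix $\alpha\in(0,1)$ and let $D=D^*(N,K,\varepsilon)$. Suppose that $D\le(1-\alpha)D_-$, so that in particular $D\le2^N$. We show that $D\ge N+\log_2K-O_\alpha(\log N)$.

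Round the $N2^D$ parameters $P(X_i=1\mid z)$ of a mechanism down to multiples of $\varepsilon/N$. Every $P_\gamma$ moves by at most $\varepsilon$. The number of rounded mechanisms is at most $(N/\varepsilon+1)^{N2^D}\le\exp(N^22^D)$.

Draw $q$ uniformly from the simplex. In the first $n-1$ coordinates, the simplex has volume $1/(n-1)!$. A total variation ball of radius $t$ lies in an $\ell_1$ ball of volume $(4t)^{n-1}/(n-1)!$, so it contains $q$ with probability at most $(4t)^{n-1}$.

If a given rounded mechanism $2\varepsilon$-fits $q$, then $q$ is within $6\varepsilon$ of one of the centres in Theorem 3. For large $N$, this has probability at most

$$\big(4L^3\sqrt N/\varepsilon\big)^D(24\varepsilon)^{n-1}\le\exp\Big(-(\alpha-o(1))\,n\ln\frac1{24\varepsilon}\Big)\le e^{-\alpha n/2}.$$

Here we used $\ln(4L^3)=o(\ln\sqrt N)$ and $\ln(1/(24\varepsilon))\ge1$.

Now draw $K$ targets independently. By the definition of $D$, some rounded mechanism always $2\varepsilon$-fits all of them. The union bound gives $1\le\exp(N^22^D-\alpha Kn/2)$, that is,

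$$D\ge N+\log_2K-2\log_2N-\log_2(2/\alpha).$$

Since $\alpha$ was arbitrary, the lower bound on $D^*(N,K,\varepsilon)$ follows. Letting $K\to\infty$ in $D^*(N,\varepsilon)\ge D^*(N,K,\varepsilon)$ gives the lower bound on $D^*(N,\varepsilon)$. $\square$
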